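\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\AC}{\mathsf{AC}^{\mathrm{ex}}}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Permutation Symmetry Is Almost as Easy\\ as Listing One Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box model can be made symmetric by combining its values on transformed inputs. Tahmasebi and Weber showed that doing so exactly takes the whole group once the model class has high enough degree. We determine the cost at low degree for the symmetric group. For degree-$t$ polynomials on $n$ points, counting one orbit shows that about $n^t$ permutations are necessary, and linear algebra shows that $n^{2t}$ suffice. We prove that the answer is $n^{t+o(1)}$ for every fixed $t$, and $n^{(1+o(1))t}$ for all $t=n^{o(1)}$. The same result gives the exponent for graphs, tensors and equivariant outputs. It follows from a deterministic construction of exactly $t$-wise uniform families of permutations, with signed weights, whose size has the optimal exponent. To our knowledge, such families were previously known only for $t\le 3$, where they come from sharply transitive groups. Randomly chosen permutations cannot attain this size. The main tool is a locally decodable code in characteristic zero, which lets one random seed choose a matching and also test an equality exactly.
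\end{abstract}

\section{Introduction}

Sets, point clouds and graphs have no preferred ordering of their $n$ elements, and a model for such data should not depend on one. The most direct way to arrange this is to average the model over all $n!$ orderings. Tahmasebi and Weber \cite{TW} asked how many terms of such an average are needed. They allow any fixed linear combination of transformed copies of a black-box model, and call the least number of terms the \emph{averaging complexity}. They prove that $O(\log|G|/\varepsilon)$ terms give approximate symmetry under any finite group $G$, and that exact symmetry can take all $|G|$.

Their lower bound applies once the function class contains every irreducible representation. In their main example, $S_n$ acting on $\R^n$, this happens at a polynomial degree of order $n^2$. Low-degree polynomial features and many-body expansions are at the other extreme, since each of their terms involves only a few points. For them the theory in \cite{TW} leaves the basic question open: \emph{how many permutations does exact symmetry take when each term of the model involves at most $t$ points?}

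Two bounds are immediate. The monomial $x_1\cdots x_t$ must be sent to every member of its orbit, so at least $\binom nt$ permutations are needed. On the other hand, the same permutations must work for all monomials at once. This imposes about $n^{2t}$ linear conditions, so $n^{2t}$ permutations suffice. For $t=1,2,3$ and suitable $n$, the cyclic, affine and M\"obius groups meet the lower bound up to a constant. For $t\ge4$ and $n\ge25$, the only $t$-transitive groups are $A_n$ and $S_n$ (see \cite{KLP}), and we know of no earlier upper bound with exponent below $2t$.

We show that the orbit count gives the right exponent for every $t$.

\begin{center}
\fbox{\parbox{0.9\linewidth}{For models whose terms involve up to $t$ of the $n$ points, the averaging complexity of exact permutation symmetry is $n^{t+o(1)}$. Symmetrizing all such models at once costs almost the same as symmetrizing a single monomial.}}
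\end{center}

The contributions are as follows.
\begin{itemize}
\item We construct exactly $t$-wise uniform signed families of $n^{t+o(1)}$ permutations. This determines the exponent of exact averaging complexity for polynomial models on sets, point clouds, graphs and tensors.
\item We prove that random permutations, which are enough for approximate symmetry, need $\Omega(n^{3t/2})$ samples here, however the weights are chosen.
\item We prove the identity that drives the construction: the rows of a $q\times q$ grid are linear combinations of only $q^{1+o(1)}$ matchings.
\end{itemize}

\section{Related Work}

\paragraph{The cost of symmetry.}
Averaging complexity was introduced in \cite{TW}, whose upper bound is closely related to the Alon--Roichman theorem \cite{AR}. Later papers study sparse averaging for data augmentation \cite{TWJ} and at test time \cite{TW2}. Klinteb\"ack, Ortner and Silberman \cite{KOS} study the cost of reaching exact symmetry through augmentation by rotations. Janossy pooling \cite{Jan} symmetrizes a single $t$-body term by listing its orbit. In our setting only the sum of all terms can be evaluated. Frames \cite{Puny,DLS} let the transformations depend on the input, which the model of \cite{TW} excludes.

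\paragraph{$t$-wise uniform permutations.}
Kuperberg, Lovett and Peled \cite{KLP} proved that there are $t$-wise uniform sets of $n^{O(t)}$ permutations, and Finucane, Peled and Yaari \cite{FPY} gave a recursive construction of exponential size. With nonnegative weights, Carath\'eodory's theorem gives support at most $n^{2t}$; see Alon and Lovett \cite{AL}. Our weights are signed, as in \cite{TW}. Signed designs on subsets go back to Graver and Jurkat \cite{GJ} and Wilson \cite{Wil}.

\paragraph{Tools.}
The code in Appendix~\ref{app:row} follows the plan of matching vector codes \cite{Yek,Efr,DGY} and uses Behrend's lattice points on a sphere \cite{Beh}, which also appear in \cite{DGY}. Used directly, a sphere gives a code of quadratic length. We reach almost linear length by testing the binary digits of a normal vector separately. We also use digit-by-digit routing \cite{VB}, and we separate points into disjoint regions as in color coding \cite{AYZ}.

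\section{Problem Statement}

\subsection{Averaging Schemes and Averaging Complexity}

Let $S_n$ act linearly on a finite-dimensional space $\F$ of functions. For scalar functions the action is $(gf)(x)=f(g^{-1}x)$. For tensor-valued functions it is $(gf)(x)=g\,f(g^{-1}x)$, so that the fixed vectors are the equivariant maps.

\begin{definition}[Averaging Complexity \cite{TW}]
An \emph{averaging scheme} is a function $\omega:S_n\to\R$ with $\sum_g\omega(g)=1$. Its \emph{size} is the number of nonzero weights, each of which costs one action query. It is \emph{exact} on $\F$ if $\sum_g\omega(g)\,gf$ is fixed by $S_n$ for every $f\in\F$. The least size of an exact scheme is $\AC(\F)$.
\end{definition}

\subsection{Local Function Classes and Signed Designs}

\begin{definition}[Local Class]
The class $\F$ is \emph{$t$-local} if it has a basis permuted by $S_n$, and each basis element $b$ has an index set $I(b)\subseteq[n]$, such that $I(gb)=gI(b)$, every permutation fixing $I(b)$ pointwise fixes $b$, and $\max_b|I(b)|=t$.
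\end{definition}

\begin{example}\label{ex}
Take the monomial basis, and let $I(b)$ be the set of points that $b$ mentions. Polynomials of degree at most $k$ are then $t$-local, with $t=k$ on $\R^n$ or on point clouds, $t=2k$ on weighted graphs, and $t=rk$ on tensors of order $r$. If the output is a tensor of order $r'$, add $r'$ to $t$. In each case we assume $t\le n$.
\end{example}

Let $P_g$ be the permutation matrix with $P_ge_x=e_{g(x)}$. For $\gamma:S_n\to\R$, put
\[
\rho_m(\gamma)=\sum_g\gamma(g)\,P_g^{\otimes m},
\]
and let $J$ be the uniform scheme.

\begin{definition}[Signed Design]
A \emph{signed $t$-design} is a scheme $\omega$ with $\rho_t(\omega)=\rho_t(J)$. Equivalently, for any two $t$-tuples of distinct points, the permutations taking the first to the second have total weight $(n-t)!/n!$.
\end{definition}

\subsection{Basic Properties}

\begin{proposition}\label{prop:basic}
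Let $\F$ be $t$-local. Every signed $t$-design is exact on $\F$, and there is one of size at most $n^{2t}$. Every scheme that is exact on $\F$ has size at least $\binom nt$.
\end{proposition}

The proof is in Appendix~\ref{app:props}.

\section{Main Results}

\subsection{The Optimal Exponent}

\begin{theorem}[Small Signed Designs]\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge3$ and $1\le t\le n$, the group $S_n$ has a signed $t$-design with rational weights and size at most
\[
\Big(n\cdot t^{C}\exp\big(C(\log n)^{3/4}\log\log n\big)\Big)^{t}.
\]
For fixed $t$ it can be constructed in deterministic polynomial time.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $\binom nt\ge(n/t)^t$, Proposition~\ref{prop:basic} supplies a matching lower bound.

\begin{corollary}[Averaging Complexity of Exact Permutation Symmetry]
For every $t$-local class, $\AC(\F)=n^{t+o(1)}$ if $t$ is fixed, and $\AC(\F)=n^{(1+o(1))t}$ if $t=n^{o(1)}$. In particular, polynomials of fixed degree $k$ have averaging complexity $n^{k+o(1)}$ on sets and point clouds, $n^{2k+o(1)}$ on graphs, and $n^{rk+o(1)}$ on tensors of order $r$.
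\end{corollary}

\begin{remark}
The design does not depend on $\F$. It returns the full group average of any sum of functions that each involve at most $t$ points, whether or not they are polynomials. The squared loss of such a model is a sum of terms involving at most $2t$ points. Hence, for fixed $t$, weighted data augmentation with $n^{2t+o(1)}$ permutations gives exactly the same least-squares objective as augmentation with all $n!$.
\end{remark}

\subsection{Random Schemes Are Not Optimal}

\begin{proposition}\label{prop:random}
Let $\F$ be $t$-local with $1\le t\le n/2$, and put $d=\binom nt-\binom n{t-1}$. The probability that $s$ independent uniform permutations support a scheme that is exact on $\F$ is at most $s^2\big/\big(d^2\binom nt\big)$. For fixed $t$, constant success probability therefore requires $s=\Omega(n^{3t/2})$.
\end{proposition}

This is also proved in Appendix~\ref{app:props}.

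\subsection{Rows from Few Matchings}

A \emph{matching} on a set $\Sigma$ is a subset of $\Sigma\times\Sigma$ with at most one element in each row and each column. One row of a $q\times q$ grid cannot be written with fewer than $q$ matchings, and the obvious way to obtain all rows uses $q^2$. The next theorem obtains all rows for almost the price of one.

\begin{theorem}[Rows from Few Matchings]\label{thm:row}
Let $|\Sigma|=q\ge3$. There are matchings $M_j$ on $\Sigma$, sets $U_j\subseteq\Sigma$ and rationals $c_j$ such that
\[
\one[x=u]=\sum_{j} c_j\,\one[u\in U_j]\,\one[(x,y)\in M_j]\qquad\text{for all }u,x,y\in\Sigma .
\]
The sum has at most $q\,\Phi(q)$ terms, where $1\le\Phi(q)\le\exp\big(O((\log q)^{2/3}\log\log q)\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:row}.

\section{Proof Sketch}

\subsection{Proof Sketch for Theorem~\ref{thm:row}}

Give each letter $x$ a vector $\lambda_x$ on a sphere in $\mathbb Z^d$, and hash it by $\langle z,\lambda_x\rangle$ modulo a small prime. The tangent hyperplane at $\lambda_x$ meets the sphere only at $\lambda_x$. As a result, it is enough to let the seed $z$ vary over any coset of a tiny subspace $H_x$: the hashes of $x$ and of any other letter already have an exactly uniform difference. The choice of coset is still free, and we use it to encode $y$. Each seed then names a matching, and there are only $q^{1+o(1)}$ seeds.

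\subsection{Proof Sketch for Theorem~\ref{thm:main}}

Say that a combination of permutations has \emph{order} at least $m$ if it annihilates all tuples of fewer than $m$ points. Orders add when factors move disjoint sets of points, and anything of order above $t$ can be discarded. Our aim is to spend a factor $n^{1+o(1)}$ for each unit of order.

Representation theory writes $J$, as far as $t$-tuples can tell, in terms of products of antisymmetrizers on disjoint blocks. A block of $m+1$ points has order $m$ but can be placed in about $n^{m+1}$ ways. We must therefore save one factor of $n$ per block.

The saving comes from running many disjoint cycles inside one permutation. Up to terms that we can afford to list, we replace the antisymmetrizer by products of $m$ cycles. Each cycle carries one arc $(x,y)$ and returns through a sparse network. Cycles whose arcs form a suitable matching are disjoint, and can be merged.

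It remains to split the sum over all placements into products of matchings. The placements are constrained by equalities and inequalities between points, and these must be respected exactly. Doing so with an independent hash function would cost a power of $n$ \cite{AG}. Theorem~\ref{thm:row} avoids this cost, because the seed that chooses a matching also enforces one equality.

\section{Conclusion and Future Directions}

In the model of \cite{TW}, the exponent of exact permutation symmetry at low degree is that of the largest orbit. The absence of highly transitive groups does not affect it.

The result is asymptotic, and the $n^{o(1)}$ factor is too large for practical use. The weights are signed, and we have not controlled their magnitude beyond what the polynomial running time implies. In particular, we do not obtain a probability distribution on $n^{t+o(1)}$ permutations that is $t$-wise uniform. Whether one exists for $t\ge4$ is a natural next question, as is whether $O_t(n^t)$ signed weights suffice.

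\appendix

\section{Background for Proofs}

\subsection{The Order of a Combination of Permutations}

We regard functions on $S_n$ as elements of the group algebra, with $(gh)(x)=g(h(x))$. Size is subadditive and submultiplicative. Each $\rho_m$ is an algebra homomorphism, and $\rho_0(\gamma)$ is the sum of the coefficients of $\gamma$. If $\rho_m(\gamma)=0$, then $\rho_{m-1}(\gamma)=0$, as one sees by summing a column in the last tensor factor.

We say that $\gamma$ has \emph{order at least $m$} if $\rho_{m-1}(\gamma)=0$. Multiplying by a permutation preserves this property. We say that $\gamma$ \emph{lives on} $\Omega\subseteq[n]$ if every permutation in its support fixes all points outside $\Omega$. Elements living on disjoint sets commute.

\begin{lemma}\label{lem:order}
Let $\gamma_1,\dots,\gamma_m$ live on disjoint sets $\Omega_1,\dots,\Omega_m$, and let $\gamma_a$ have order at least $o_a\ge1$. Then their product has order at least $\sum_a o_a$, and
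\begin{equation}\label{eq:polar}
\rho_m(\gamma_1\cdots\gamma_m)=\sum_{\pi\in S_m}\rho_1(\gamma_{\pi(1)})\otimes\cdots\otimes\rho_1(\gamma_{\pi(m)}).
\end{equation}
\end{lemma}

\begin{proof}
On a basis tensor $e_{x_1}\otimes\cdots\otimes e_{x_k}$, the element $\gamma_a$ acts only on the factors with $x_j\in\Omega_a$. It gives zero if there are fewer than $o_a$ of them. If $k<\sum_ao_a$, this happens for some $a$, which proves the first statement.

For the second, note that $\rho_1(\gamma_a)e_x=0$ for $x\notin\Omega_a$. So both sides of \eqref{eq:polar} vanish on a basis tensor unless it has exactly one entry in each $\Omega_a$. In that case both sides apply $\rho_1(\gamma_a)$ to the entry in $\Omega_a$, for each $a$.
\end{proof}

\subsection{Representations of the Symmetric Group}

We use the following standard facts \cite{Sag}. The irreducible representations $S^\lambda$ are indexed by the partitions $\lambda$ of $n$ and are defined over $\mathbb Q$. We have $S^\lambda\otimes\sgn\cong S^{\lambda'}$, where $\lambda'$ is the conjugate partition. By Young's rule, the vectors in $S^\lambda$ fixed by the Young subgroup $S_\mu$ form a space of dimension $K_{\lambda\mu}$, and the Kostka matrix $(K_{\lambda\mu})$ is unitriangular in dominance order. Two consequences are needed. Every constituent of $(\R^n)^{\otimes t}$ has $\lambda_1\ge n-t$. For $t\le n/2$, the permutation representation on $t$-subsets contains $S^{(n-t,t)}$, whose dimension is $\binom nt-\binom n{t-1}$.

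\subsection{Pattern Sets}\label{app:pattern}

Let $\Sigma$ be a finite alphabet, and consider finitely many variables ranging over the words in $\Sigma^L$. A \emph{pattern set} is the solution set of conditions of two kinds:
\begin{itemize}
\item two given variables have the same letter in a given position;
\item a given variable has a prescribed letter in a given position.
\end{itemize}
A pattern set is a product, over the $L$ positions, of pattern sets for single letters. If it is nonempty, then in each position the variables fall into classes that share a letter, and each class is either prescribed or free.

It follows that if we map each solution to a list of some of its variables, with repetitions allowed, then \emph{the image is a pattern set and all fibers over it have the same size}.

\section{Proofs of Propositions~\ref{prop:basic} and~\ref{prop:random}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
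Suppose that $f$ is fixed by every permutation fixing $x_1,\dots,x_t$. Then $gf$ depends only on $(g(x_1),\dots,g(x_t))$, so $\omega f$ depends only on $\rho_t(\omega)$. A signed $t$-design therefore satisfies $\omega b=Jb$ for every basis element $b$.

The matrices $\rho_t(g)$ span a space of dimension at most $n^{2t}$ that contains $\rho_t(J)$. Choosing a basis among them gives a rational design of at most that size. Its weights sum to one because $\rho_t$ determines $\rho_0$.

If $\omega$ is exact, then $\omega b=J\omega b=Jb$. The right side involves every element of the orbit of $b$, and each permutation contributes one basis element to the left side. When $|I(b)|=t$, the orbit has at least $\binom nt$ elements.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
The map $b\mapsto I(b)$ sends the span of one orbit onto the permutation representation on $t$-subsets. So $\F$ contains $\pi=S^{(n-t,t)}$, which we realize by orthogonal $d\times d$ matrices.

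Let $U$ be a fixed space of matrices. By Schur orthogonality, the projection of $\pi(g)$ onto $U$ has expected squared Frobenius norm $\dim(U)/d$. Since $\|\pi(g)\|_F^2=d$, we get $\Pr[\pi(g)\in U]\le\dim(U)/d^2$. Call a sample \emph{dependent} if its matrix lies in the span of the matrices of the other samples. The expected number of dependent samples is at most $s^2/d^2$.

An exact scheme satisfies $\sum_g\omega(g)\pi(g)=0$, so every sample in its support is dependent. There must be at least $\binom nt$ of these, and Markov's inequality gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:row}}\label{app:row}

\begin{proof}
Put $\ell=\log_2q$, $b=\lceil\ell^{1/3}\rceil$ and $R=2^b$. Let $d\ge3$ be the least integer with $R^{d-2}\ge dq$. The squared norms of the points of $\{0,\dots,R-1\}^d$ take at most $dR^2$ values. So we can choose $q$ distinct points $\lambda_x$, $x\in\Sigma$, of equal norm. Write them in binary as
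\[
\lambda_x=\sum_{i=0}^{b-1}2^i\lambda_x^{(i)},\qquad\lambda_x^{(i)}\in\{0,1\}^d .
\]
Take a prime $p$ with $dR<p\le2dR$, and let $Z=\mathbb F_p^{\,d+2b+1}$. We view all these vectors in $Z$ by padding with zeros. Let $H_x\subseteq Z$ be a subspace of dimension exactly $b$ containing every $\lambda_x^{(i)}$, and put $h=p^b$.

\emph{Step 1: $H_x$ separates $x$ from every other letter.}
Suppose that $\langle z,\lambda_u-\lambda_x\rangle=0$ in $\mathbb F_p$ for all $z\in H_x$. Each integer $\langle\lambda_x^{(i)},\lambda_u-\lambda_x\rangle$ is then divisible by $p$. Its absolute value is below $dR$, so it is zero. Summing with weights $2^i$ gives $\langle\lambda_x,\lambda_u\rangle=\|\lambda_x\|^2$. The two norms are equal, so $u=x$.

Consequently, if $z$ is uniform on \emph{any} coset of $H_x$, then
\begin{equation}\label{eq:hash}
\Pr\big[\langle z,\lambda_u\rangle=\langle z,\lambda_x\rangle\big]=
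\begin{cases}1,&u=x,\\ 1/p,&u\ne x.\end{cases}
\end{equation}

\emph{Step 2: choosing the cosets.}
We assign to each pair $(x,y)$ a coset $A(x,y)$ of $H_x$, so that pairs in a common row or column receive disjoint sets. This can be done greedily. The sets to be avoided cover fewer than $2qh$ points, so they meet fewer than $2qh$ cosets of $H_x$. There are $p^{d+b+1}>2qh$ cosets in all. For each $z\in Z$, the set
\[
M_z=\{(x,y):z\in A(x,y)\}
\]
is now a matching.

\emph{Step 3: the identity.}
For $c\in\mathbb F_p$, put $U_{z,c}=\{u:\langle z,\lambda_u\rangle=c\}$ and $M_{z,c}=\{(x,y)\in M_z:x\in U_{z,c}\}$. Applying \eqref{eq:hash} to the coset $A(x,y)$ gives
\[
\one[x=u]=\frac1{(p-1)h}\sum_{z\in Z}\Big(p\sum_{c\in\mathbb F_p}\one[u\in U_{z,c}]\,\one[(x,y)\in M_{z,c}]-\one[(x,y)\in M_z]\Big).
\]
This has the required form, with $U_j=\Sigma$ in the subtracted terms.

There are $(p+1)|Z|\le p^{d+2b+3}$ terms. By the choice of $d$, we have $d=O(\ell^{2/3})$ and $bd\le\ell+\log_2d+3b$. The binary logarithm of the number of terms is therefore at most
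\[
(d+2b+3)(b+\log_2d+1)\le\ell+O(\ell^{2/3}\log\ell).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If $t>\sqrt n$, then $n^{2t}\le(nt^2)^t$ and Proposition~\ref{prop:basic} suffices. It also covers bounded $n$, after increasing $C$. So assume that $n$ is large and $t\le\sqrt n$. Put
\[
q=\big\lceil\exp((\log n)^{3/4})\big\rceil,\qquad L=\lceil\log_qn\rceil,\qquad\Gamma=2tLq\,\Phi(q)^L .
\]
Then $q^L\le qn$ and $\log\Gamma=\log t+O((\log n)^{3/4}\log\log n)$. It is enough to find a design of size $n^t\Gamma^{O(t)}$. All implied constants are absolute.

Identify $[n]$ with the first $n$ words of $\Sigma^L$ in lexicographic order, where $\Sigma=\{0,\dots,q-1\}$. Let $K$ be the largest integer with $7tLq^K\le n$, so that $1\le K<L$. The last $K$ letters of a word are its \emph{tail}, and the others are its \emph{head}.

For distinct points $v_0,\dots,v_m$, the \emph{antisymmetrizer} $\theta(v_0,\dots,v_m)$ is $\sum_g\sgn(g)\,g$, summed over the permutations of these points. For positive integers $m_1,\dots,m_B$ with sum at most $t$, define
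\[
Z_{m_1,\dots,m_B}=\sum_v\ \prod_{i=1}^B\theta(v_{i,0},\dots,v_{i,m_i}).
\]
Here $v$ assigns distinct points to the $s=\sum_i(m_i+1)\le2t$ variables $v_{i,j}$. The variables with first index $i$ form \emph{block} $i$. For $B=0$, this element is the identity permutation.

We use three claims, which are proved in the subsections below.

\begin{claim}\label{cl:anti}
Some rational combination of at most $2^t$ of the elements $Z_{m_1,\dots,m_B}$ is a signed $t$-design.
\end{claim}

\begin{claim}\label{cl:sep}
For $s\le2t$, the $s$-tuples of distinct points of $[n]$ can be partitioned into $\Gamma^{O(t)}$ pattern sets with the following properties. In each of them, the sets of values taken by the $s$ variables are pairwise disjoint, and each variable has a constant head.
\end{claim}

A \emph{product matching} is a set of the form $\{(x,y)\in\Sigma^L\times\Sigma^L:(x(j),y(j))\in M^{(j)}\text{ for all }j\}$, where each $M^{(j)}$ is a matching on $\Sigma$.

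\begin{claim}\label{cl:match}
The indicator of any pattern set in variables $x_1,y_1,\dots,x_m,y_m$ is a rational combination of at most $(q\Phi(q))^{mL}\le(n\Gamma)^m$ functions $\prod_{a=1}^m\one[(x_a,y_a)\in M_a]$, where each $M_a$ is a product matching.
\end{claim}

By Claims~\ref{cl:anti} and~\ref{cl:sep}, it suffices to fix $m_1,\dots,m_B$ with $B\ge1$ and one nonempty pattern set $S$ of the partition, and to find an element of size $n^t\Gamma^{O(t)}$ that has the same image under $\rho_t$ as
\begin{equation}\label{eq:X}
X=\sum_{v\in S}\ \prod_{i=1}^B\theta(v_{i,0},\dots,v_{i,m_i}).
\end{equation}

\medskip\noindent\emph{Step 1: auxiliary points.}
Let $V_{i,j}$ be the set of values of $v_{i,j}$ on $S$. These sets are disjoint, and each has at most $q^K$ points. Give block $i$ a set of $m_i$ \emph{sites}. From the rest of $[n]$, reserve the following disjoint sets:
\begin{itemize}
\item a copy $\bar V_{i,j}$ of each $V_{i,j}$, with a bijection written $x\mapsto\bar x$;
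\item for each site $a$, a set $N_a$ consisting of a \emph{hub} $h_a$ and of \emph{nodes} labelled $(j,w)$, for $0\le j\le K$ and $w\in\Sigma^K$.
\end{itemize}
There is room, since all the sets together have at most $t(K+6)q^K\le7tLq^K\le n$ points. Let $\Omega_i$ be the union of the sets $V_{i,j}$, $\bar V_{i,j}$ and $N_a$ that belong to block $i$. The sets $\Omega_i$ are disjoint. Let $\varphi_i$ be the permutation that swaps $x$ and $\bar x$ for every $x\in\bigcup_jV_{i,j}$.

\medskip\noindent\emph{Step 2: closing an arc into a cycle.}
Write $E(y,x)=e_ye_x^{\top}$. For a site $a$ and distinct points $u,u'$ other than $h_a$, let
\[
\kappa_a(u,u')=(u\ u'\ h_a)-(u'\ h_a),
\]
where the $3$-cycle sends $u$ to $u'$. This element has order at least one, and
\begin{equation}\label{eq:kappa}
\rho_1(\kappa_a(u,u'))=E(u',u)-E(u,u)+E(u,h_a)-E(u',h_a).
\end{equation}

Let $a$ be a site of block $i$, and let $x,y\in\bigcup_jV_{i,j}$, possibly equal. For $0\le j\le K$, let $w_j\in N_a$ be the node $(j,w)$ in which $w$ takes its first $j$ letters from the tail of $x$ and its last $K-j$ letters from the tail of $y$. The \emph{return path} of $(x,y)$ is
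\[
\bar y\to w_0\to w_1\to\cdots\to w_K\to x .
\]
Let $C_a(x,y)$ be the cyclic permutation formed by this path and the arc $x\to\bar y$. Define
\begin{equation}\label{eq:psi}
\psi_a(x,y)=\big(C_a(x,y)-1\big)-\sum_{f}\kappa_a(f),
\end{equation}
where $f$ runs over the $K+2$ arcs of the return path. This element has order at least one.

When we sum \eqref{eq:kappa} over all arcs of the cycle, the hub terms cancel and we get $\rho_1(C_a(x,y)-1)$. Hence $\rho_1(\psi_a(x,y))=\rho_1(\kappa_a(x,\bar y))$, and so
\begin{equation}\label{eq:D}
P_{\varphi_i}\,\rho_1(\psi_a(x,y))=E(y,x)+\underbrace{E(\bar x,h_a)-E(\bar x,x)}_{\text{independent of }y}\ \underbrace{-\,E(y,h_a)}_{\text{independent of }x}.
\end{equation}

\medskip\noindent\emph{Step 3: replacing an antisymmetrizer.}
Fix a block, drop its index, and number its sites $1,\dots,m$. Let $\theta=\theta(v_0,\dots,v_m)$ and
\begin{equation}\label{eq:theta}
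\theta'=\frac1{m!}\,\varphi\sum_{\sigma,\tau}\sgn(\sigma)\sgn(\tau)\prod_{a=1}^m\psi_a(v_{\sigma(a)},v_{\tau(a)}),
\end{equation}
where $\sigma$ and $\tau$ run over the permutations of $\{0,\dots,m\}$. For fixed $\sigma,\tau$, factor $a$ lives on
\begin{equation}\label{eq:region}
V_{\sigma(a)}\cup\bar V_{\tau(a)}\cup N_a,
\end{equation}
and these sets are disjoint. We show that
\begin{equation}\label{eq:eta}
\eta:=\theta-\theta'\quad\text{has order at least }m+1 .
\end{equation}

Put $W=\sum_\sigma\sgn(\sigma)\,e_{v_{\sigma(1)}}\otimes\cdots\otimes e_{v_{\sigma(m)}}$. An $m$-tuple that misses two of the points $v_j$ is fixed by their transposition, so $\theta$ annihilates it. Every other $m$-tuple equals $(v_{\sigma(1)},\dots,v_{\sigma(m)})$ for a unique $\sigma$, and $\theta$ sends it to $\sgn(\sigma)W$. Thus $\rho_m(\theta)=WW^\top$.

To compute $\rho_m(\theta')$, apply \eqref{eq:polar} and expand each factor by \eqref{eq:D}. A term that uses the part independent of $y$ at site $a$ is unchanged when the values $\tau(a)$ and $\tau(0)$ are exchanged, while $\sgn(\tau)$ changes. Such terms cancel. The parts independent of $x$ cancel in the same way, using $\sigma$. What remains is
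\[
\frac1{m!}\sum_{\pi\in S_m}\sum_{\sigma,\tau}\sgn(\sigma)\sgn(\tau)\bigotimes_{a=1}^mE\big(v_{\tau(\pi(a))},v_{\sigma(\pi(a))}\big)=WW^\top ,
\]
because replacing $(\sigma,\tau)$ by $(\sigma\pi,\tau\pi)$ preserves the product of the signs. This proves \eqref{eq:eta}.

Restoring the index, $\eta_i$ lives on $\Omega_i$, has size $\Gamma^{O(m_i)}$, and depends only on the $m_i+1$ variables of block $i$.

\medskip\noindent\emph{Step 4: expanding the sum.}
In \eqref{eq:X}, replace the $i$th antisymmetrizer by $\theta_i'+\eta_i$, and expand using \eqref{eq:theta} and \eqref{eq:psi}. Group the terms according to three choices:
\begin{itemize}
\item the set $I$ of blocks that contribute $\eta_i$;
\item the pair $(\sigma,\tau)$ in each other block, which tells each of its sites $a$ which variables are its arguments $x_a,y_a$;
\item for each such site, whether it contributes $C_a-1$ (a \emph{cycle site}) or the sum over arcs (an \emph{arc site}).
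\end{itemize}
There are $\Gamma^{O(t)}$ groups. Fix one. Put $\alpha=\sum_{i\in I}(m_i+1)$, and let $\beta$ and $\gamma$ be the numbers of arc sites and cycle sites.

Next fix the values of the $\alpha$ variables in the blocks of $I$, and fix an arc $f_a$ at each arc site. The return paths at one site use at most $(Kq+2)q^K\le n\Gamma$ different arcs. So there are at most $n^\alpha(n\Gamma)^\beta$ ways to do this.

The condition that $f_a$ lies on the return path of $(x_a,y_a)$ prescribes certain letters of $x_a$ and $y_a$. Hence the $v\in S$ consistent with our choices form a pattern set. Their contribution depends on $v$ only through the pairs $(x_a,y_a)$ at the cycle sites. By Appendix~\ref{app:pattern}, these pairs range over a pattern set $S'$ with constant multiplicity. The total contribution is therefore a rational multiple of
\begin{equation}\label{eq:piece}
\Big(\prod_{i\notin I}\varphi_i\Big)\Big(\prod_{i\in I}\eta_i\Big)\Big(\prod_{\text{arc sites}}\kappa_a(f_a)\Big)\sum_{(x_a,y_a)_a\in S'}\ \prod_{\text{cycle sites}}\big(C_a(x_a,y_a)-1\big).
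\end{equation}

\medskip\noindent\emph{Step 5: merging cycles.}
Apply Claim~\ref{cl:match} to $S'$. Intersect each $M_a$ with the product of the two sets $V_{i,j}$ in which $x_a$ and $y_a$ take their values. This keeps the identity valid, and it keeps $M_a$ a product matching because each $V_{i,j}$ is defined by prescribing letters. The last sum in \eqref{eq:piece} becomes a combination of at most $(n\Gamma)^\gamma$ products
\[
\prod_{\text{cycle sites}}\ \sum_{(x,y)\in M_a}\big(C_a(x,y)-1\big).
\]

For fixed $a$, the cycles $C_a(x,y)$ with $(x,y)\in M_a$ are disjoint. Indeed, the heads of $x$ and $y$ are constant. Any point of the cycle reveals, in each tail position, the letter of $x$ or the letter of $y$, and the matching in that position determines the other.

Let $g_a$ be the product of these cycles, and write
\[
\sum_{(x,y)\in M_a}\big(C_a(x,y)-1\big)=(g_a-1)+\xi_a .
\]
Disjointness gives $\rho_1(\xi_a)=0$. So $g_a-1$ has order at least one and size at most two, while $\xi_a$ has order at least two and size at most $q^K+2\le n$. Expand the product once more, in $2^\gamma$ ways, and let $\delta$ be the number of sites that contribute $\xi_a$.

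\medskip\noindent\emph{Step 6: counting.}
Each resulting term is a scalar times a permutation times a product of factors. The factors live on disjoint sets, namely the sets $\Omega_i$ for $i\in I$ and the sets \eqref{eq:region} for the sites of the other blocks. By \eqref{eq:eta} and Lemma~\ref{lem:order}, the term has order at least $\alpha+\beta+\gamma+\delta$. If this number exceeds $t$, then $\rho_t$ annihilates the term, and we discard it.

Each term that we keep has size at most $n^\delta\Gamma^{O(t)}$. So for one group and one choice of the $\delta$ sites, the total size is at most
\[
n^\alpha\,(n\Gamma)^\beta\,(n\Gamma)^\gamma\,n^\delta\,\Gamma^{O(t)}\le n^t\,\Gamma^{O(t)} .
\]
There are $\Gamma^{O(t)}$ such choices, which gives the required bound.

All coefficients are rational. For fixed $t$, the construction consists of the greedy choice in Appendix~\ref{app:row}, one linear system of bounded size, and polynomially many explicit products. It therefore runs in deterministic polynomial time.
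\end{proof}

\subsection{Proof of Claim~\ref{cl:anti}}

\begin{proof}
Take $m_1\ge\dots\ge m_B$, and let $\mu=(m_1+1,\dots,m_B+1,1,\dots,1)$ be the corresponding partition of $n$. It has $n-\sum_im_i$ parts. So $\mu$ ranges over the partitions with at least $n-t$ parts, of which there are at most $2^t$. These are exactly the conjugates of the partitions $\lambda$ with $\lambda_1\ge n-t$.

Conjugation permutes the summands of $Z_{m_1,\dots,m_B}$, so this element acts on $S^\lambda$ as a scalar. Each summand is $|S_\mu|$ times the projection onto the sign component of a conjugate of $S_\mu$. On $S^\lambda$, that projection has rank $K_{\lambda'\mu}$. Taking traces shows that the scalar is $c_\mu K_{\lambda'\mu}/\dim S^\lambda$, where $c_\mu$ is a positive integer independent of $\lambda$.

Up to scaling rows and columns, the matrix of these scalars is a principal submatrix of the Kostka matrix, so it is invertible over $\mathbb Q$. Some rational combination therefore acts as $1$ on the trivial representation and as $0$ on every other $S^\lambda$ with $\lambda_1\ge n-t$. It agrees with $J$ on $(\R^n)^{\otimes t}$.
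\end{proof}

\subsection{Proof of Claim~\ref{cl:sep}}

\begin{proof}
A \emph{box} is the set of all words with a given prefix of length at least $L-K$. The set $[n]$ is a disjoint union of $\lfloor n/q^K\rfloor<7tLq$ boxes of size $q^K$ and at most $qK$ smaller boxes.

Given a tuple of distinct points, record the box of each entry and the lexicographic order of the entries. Write the sorted entries as $u_1<\dots<u_s$. For each $e<s$, also record the first position $j_e$ in which $u_e$ and $u_{e+1}$ differ, and their two letters there. There are at most $(8tLq)^s\,s!\,(Lq^2)^s=\Gamma^{O(t)}$ records.

A tuple has a given record exactly when its entries lie in the recorded boxes, and each pair $u_e,u_{e+1}$ agrees before position $j_e$ and has the recorded letters at $j_e$. So the tuples with one record form a pattern set, and the heads are constant on it.

For $e<e'$, let $j=\min(j_e,\dots,j_{e'-1})$. Along the sequence $u_e,\dots,u_{e'}$, the letter in position $j$ either stays the same or rises from one recorded letter to another, and it rises at least once. The record says at which steps it rises. Thus $u_e(j)$ and $u_{e'}(j)$ are distinct letters determined by the record, and the two variables have disjoint sets of values.
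\end{proof}

\subsection{Proof of Claim~\ref{cl:match}}

\begin{proof}
We may treat each position separately and multiply the results, so let $L=1$. Prescribed letters can be imposed at the end by deleting pairs from the matchings. So assume that the set is defined only by equalities. These partition the $2m$ variables into classes. We argue by induction on $m$, the case $m=0$ being trivial.

If every class has at least two variables, there are at most $m$ classes and hence at most $q^m$ solutions. Use one term for each solution, with matchings that consist of a single pair.

Otherwise some variable is alone in its class. Since the transpose of a matching is a matching, we may assume that it is $y_m$. By induction, the equalities among the first $m-1$ pairs have a decomposition with at most $(q\Phi(q))^{m-1}$ terms.

If $x_m$ is also alone, multiply this decomposition by
\[
1=\sum_{c=0}^{q-1}\one[\,y_m\equiv x_m+c\pmod q\,].
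\]
If not, the only remaining condition is $x_m=u$, for a variable $u$ in an earlier pair. Multiply by the identity of Theorem~\ref{thm:row} for $(u,x_m,y_m)$, and absorb each factor $\one[u\in U_j]$ into the matching of that earlier pair. In either case the number of terms grows by a factor of at most $q\Phi(q)$.
\end{proof}

\end{document}
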